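# The Number of Scale Parameters Needed for Bayesian Additive Model Selection in Gaussian White Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian methods for classifying an effect as linear or non-linear usually give its spline coefficients a Normal prior with one random scale. We determine how many scales are needed in the Gaussian white noise additive model with known noise level, $p$ predictors and Sobolev smoothness $\alpha$. If $\alpha\ge1$ and a one-scale prior can estimate at rate $\eta_n$, then its marginal likelihood fails to register some effect of any given size $o\{(n\eta_n^2)^{-\alpha}\}$. Minimax estimation therefore excludes minimax detection. If $\log p=n^{o(1)}$, then multiplicity-adjusted Bayes factors with $O(\log n/\log\log n)$ scales still miss the adaptive detection rate. In contrast, $O(\log n\sqrt{\log\log n})$ Grouped Horseshoe priors with a random cut-off yield a single posterior that attains both the sharp adaptive selection boundary and Pinsker's estimation constant. This holds uniformly for $\alpha$ in an interval $[\alpha_1,\alpha_2]$ when $\log p=o(n^{1/(2\alpha_2+1)})$.

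## 1 Introduction

Additive model selection requires a decision, for each continuous predictor, on whether a vector of spline coefficients is zero. A common Bayesian approach makes the vector conditionally Normal and places a sparsity-inducing prior on its scale. The grouped horseshoe prior of Xu *et al.* (2016) and the Grouped Lasso-Zero prior of He & Wand (2024a) are examples. Likelihood ratio tests for linearity (Crainiceanu *et al.*, 2005) use the same one-scale structure.

He & Wand (2024b) found that thresholding the Grouped Horseshoe posterior classifies effects much less reliably than a spike-and-slab benchmark. They raised the prospect of better horseshoe-based rules. In this article we show that both competitors share a limitation that no prior on the scale can remove. We then construct a Grouped Horseshoe rule that is asymptotically optimal.

Our setting is the Gaussian white noise additive model with known noise level and $p$ predictors, whose effects have Sobolev smoothness $\alpha$. There are three main findings.

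1. *One scale loses a power of $n$.* For $\alpha\ge1$ we obtain the exact trade-off between estimation and detection rates over all covariance matrices and all priors on the scale. For example, when $\alpha=2$, minimax estimation limits the Bayes factor to the detection rate $n^{-2/5}$. The minimax detection rate is $n^{-4/9}$.
2. *Order $\log n/\log\log n$ scales are too few.* Suppose that $\alpha$ is unknown and $\log p=n^{o(1)}$. With this many scales, a Bayes factor compared with a diverging threshold of at least $p$ cannot attain the adaptive detection rate.
3. *Slightly more than $\log n$ scales suffice.* For $\alpha\in[\alpha_1,\alpha_2]$ and $\log p=o(n^{1/(2\alpha_2+1)})$, a banded Grouped Horseshoe prior with a random cut-off is optimal for selection and estimation, constants included. It does not use the smoothness or the number of non-linear effects.

The benchmarks come from minimax theory. Spokoiny (1996) found the adaptive detection rate for one signal, and sharp constants are treated in Ingster & Suslina (2003). Ingster & Stepanova (2014) and Butucea & Stepanova (2017) give sharp frequentist selectors for additive models of known smoothness. Blockwise Stein shrinkage attains the constant of Pinsker (1980) adaptively (e.g. Tsybakov, 2009).

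On the Bayesian side, adaptive estimation rates are known for rescaled Gaussian priors (Szabó *et al.*, 2013) and block priors (Gao & Zhou, 2016). Horseshoe-type selection is consistent for groups of bounded size under block orthogonal designs (Paul *et al.*, 2023) and sharply minimax for scalar means (Paul *et al.*, 2025). The closest precursor of our first finding is the point made by Guerre & Lavergne (2005) that smoothing criteria designed for estimation penalize too heavily for testing. We are not aware of earlier lower bounds in terms of the number of prior scales, or of a posterior shown to attain both sharp constants.

Section 2 sets up the model. Sections 3–5 present the three findings and Section 6 concludes. The supplement contains all derivations.

### 1.1 Notation

Vectors are real sequences, with $\Vert\boldsymbol a\Vert^2\equiv\boldsymbol a^T\boldsymbol a$. The operator and Frobenius norms of a matrix are $\Vert\cdot\Vert_{\rm op}$ and $\Vert\cdot\Vert_F$. We put $x_+\equiv\max(x,0)$. The symbols $c$ and $C$ denote positive constants that do not depend on $n$. Limits are taken as $n\to\infty$, and $p$ and all priors may depend on $n$.

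A random variable $\lambda$ always has the Half-Cauchy density $2/\{\pi(1+\lambda^2)\}$, $\lambda>0$. A $d\times1$ vector is *Grouped Horseshoe with scale $\tau$* if it is $N(\boldsymbol 0,\tau^2\lambda^2\boldsymbol I_d)$ given $\lambda$.

## 2 Model and Benchmarks

Let $\boldsymbol f_j$ contain the orthonormal basis coefficients of the non-linear part of the $j$th effect. We observe

$$\boldsymbol z_j=\boldsymbol\theta_j+\boldsymbol\varepsilon_j,\qquad\boldsymbol\theta_j\equiv\sqrt n\,\boldsymbol f_j,\qquad1\le j\le p,\tag{1}$$

where all noise entries are independent $N(0,1)$. The $j$th effect is *linear* if $\boldsymbol f_j=\boldsymbol 0$. Linear coefficients are orthogonal to these coordinates and are omitted. We drop $j$ when discussing one predictor. Define

$$\mathcal F(\alpha,R)\equiv\Big\{\boldsymbol f:\sum_{k\ge1}k^{2\alpha}f_k^2\le R^2\Big\},\qquad\mathcal F(\alpha,R,r)\equiv\{\boldsymbol f\in\mathcal F(\alpha,R):\Vert\boldsymbol f\Vert\ge r\}.$$

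A *prior with $q$ scales* has the form

$$\boldsymbol\theta\,|\,\boldsymbol t\sim N(\boldsymbol 0,\boldsymbol\Sigma_{\boldsymbol t}),\qquad\boldsymbol\Sigma_{\boldsymbol t}\equiv\sum_{i=1}^qt_i\boldsymbol\Sigma_i,\qquad\boldsymbol t\sim H.\tag{2}$$

The $\boldsymbol\Sigma_i$ are arbitrary positive semidefinite matrices of finite trace, and $H$ is any distribution on $[0,\infty)^q$. With $\boldsymbol W_{\boldsymbol t}\equiv\boldsymbol\Sigma_{\boldsymbol t}(\boldsymbol I+\boldsymbol\Sigma_{\boldsymbol t})^{-1}$, the marginal likelihood ratio and Bayes factor against linearity are

$$\mathcal L(\boldsymbol t;\boldsymbol z)\equiv\frac{\exp(\tfrac12\boldsymbol z^T\boldsymbol W_{\boldsymbol t}\boldsymbol z)}{\det(\boldsymbol I+\boldsymbol\Sigma_{\boldsymbol t})^{1/2}},\qquad B(\boldsymbol z)\equiv\int\mathcal L(\boldsymbol t;\boldsymbol z)\,H(d\boldsymbol t).$$

The priors compared by He & Wand (2024b) have $q=1$ and $\boldsymbol\Sigma_1=\boldsymbol Z^T\boldsymbol Z$, where $\boldsymbol Z$ is a Demmler–Reinsch spline basis matrix. Their Grouped Horseshoe threshold statistic is the posterior mean of $t/(1+t)$.

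Pinsker's theorem states that the minimax value of $E\Vert\widehat{\boldsymbol f}-\boldsymbol f\Vert^2$ over $\mathcal F(\alpha,R)$ is asymptotic to

$$\mathcal P_n(\alpha,R)\equiv\{(2\alpha+1)R^2\}^{1/(2\alpha+1)}\left\{\frac{\alpha}{(\alpha+1)n}\right\}^{2\alpha/(2\alpha+1)}.$$

For selection, let $n\ge16$ and $b>0$, and put

$$\Lambda\equiv\log p+\log\log n,\qquad r_b(\alpha,R)\equiv\left\{\frac{2b^2(4\alpha+1)^{1+1/(2\alpha)}R^{1/\alpha}\Lambda}{(2\alpha+1)n^2}\right\}^{\alpha/(4\alpha+1)}.\tag{3}$$

Section 5 shows that $b=1$ is the sharp selection boundary when $\alpha$ is unknown.

## 3 Priors with One Scale

Here $q=1$, and $\boldsymbol\Sigma\equiv\boldsymbol\Sigma_1$ has eigenvalues $v_1\ge v_2\ge\cdots$. Define the non-negative function

$$D(t)\equiv\frac12\sum_i\left\{\log(1+tv_i)-\frac{tv_i}{1+tv_i}\right\}.$$

### 3.1 Accuracy Limits Detection

Call $\boldsymbol\Sigma$ *$\eta$-accurate* on $\mathcal F(\alpha,R)$ if, for every $\boldsymbol f$ in this class, there is an event of probability at least $3/4$ on which

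$$\Big\Vert\int\boldsymbol W_t\boldsymbol z\,G(dt)-\boldsymbol\theta\Big\Vert\le\sqrt n\,\eta\quad\text{for some distribution }G\text{ on }[0,\infty).$$

This is a weak requirement, since $G$ may depend on both the data and the true effect. It holds if the posterior mean of $\boldsymbol f$ under some $H$, or the fit with any data-based $t$, has maximum risk at most $\eta^2/4$.

It also holds if, with probability at least $3/4$, the posterior puts mass above $\frac12$ within distance $\eta$ of $\boldsymbol f$. In that case the conditional posterior given some $t$ does the same. By symmetry its centre then lies within distance $\eta$ of $\boldsymbol f$.

**Result 1.** *Fix $\alpha\ge1$ and $R>0$. Let $\eta_n\to0$ with $\eta_n\ge n^{-\alpha/(2\alpha+1)}$, and let $\boldsymbol\Sigma$ be $\eta_n$-accurate on $\mathcal F(\alpha,R)$. If*

$$r_n=o\{(n\eta_n^2)^{-\alpha}\},$$

*then for all large $n$ there is $\boldsymbol f_n\in\mathcal F(\alpha,R,r_n)$ such that*

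$$\sup_{t\ge0}\,e^{D(t)/2}\big|\mathcal L(t;\sqrt n\boldsymbol f_n+\boldsymbol\varepsilon)-\mathcal L(t;\boldsymbol\varepsilon)\big|\to0\quad\text{in probability.}\tag{4}$$

Result 1 is derived in Section S.1. It says that adding this non-linear effect leaves the entire likelihood ratio curve asymptotically unchanged. The Bayes factor under every $H$ changes by $o_P(1)$, and so does the maximized likelihood ratio.

At minimax accuracy, $(n\eta_n^2)^{-\alpha}$ has order $n^{-\alpha/(2\alpha+1)}$. This exceeds the minimax detection rate $n^{-2\alpha/(4\alpha+1)}$ by a power of $n$.

### 3.2 Penalized Splines

For penalized splines no accuracy assumption is needed, and the conclusion extends to the posterior distribution. Suppose that, for a fixed $\beta\ge1$ and a basis size $3\le K_n\le\infty$,

$$ck^{-\beta}\le v_k/v_1\le Ck^{-\beta}\ \text{ for }k\le K_n,\qquad v_k=0\ \text{ for }k>K_n.\tag{5}$$

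The case $\beta=4$ describes cubic splines on regular designs.

**Result 2.** *Assume (5), fix $\alpha,R>0$ and let $r_n=o(n^{-\alpha/(2\alpha+1)})$. Then (4) holds for some $\boldsymbol f_n\in\mathcal F(\alpha,R,r_n)$. Suppose further that either $H(\{0\})\ge c$, or $\sqrt t$ has a non-increasing prior density on $(0,\infty)$. Then the total variation distance between the posteriors of $t$ given $\boldsymbol z=\sqrt n\boldsymbol f_n+\boldsymbol\varepsilon$ and given $\boldsymbol z=\boldsymbol\varepsilon$ tends to zero in probability.*

The derivation is in Section S.2. The first condition on $H$ covers the Grouped Lasso-Zero prior with a fixed positive spike probability. The second covers the Grouped Horseshoe with any hyperprior on its scale.

### 3.3 Sharpness of the Trade-off

A single Grouped Horseshoe attains the bound of Result 1 at every point between minimax estimation and minimax detection.

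**Result 3.** *Fix $\alpha\ge1$ and $R>0$, and let $n^{1/(2\alpha+1)}\le d\le n^{2/(4\alpha+1)}$. Give $(\theta_1,\ldots,\theta_d)$ a Grouped Horseshoe prior with scale $d^{-1/4}$ and set the other entries to zero. Then the posterior mean of $\boldsymbol f$ has maximum risk $O(d/n)$ over $\mathcal F(\alpha,R)$. If $r_nd^{\alpha}\to\infty$, then $B(\boldsymbol z)\to\infty$ in probability, uniformly over $\mathcal F(\alpha,R,r_n)$.*

Section S.3 contains the derivation.

## 4 Priors with Several Scales

Additional variance components are a natural response to Result 1. The next result shows that many are needed for adaptation, even if estimation is ignored. We consider rules that declare non-linearity when a predictor's Bayes factor exceeds $c_n$. The condition $c_n\ge p$ corresponds to prior odds of non-linearity of at most $1/p$.

**Result 4.** *Fix $0<\alpha_1<\alpha_2$, $R>0$ and an arbitrarily large $b$. Let $\log p=n^{o(1)}$, $c_n\ge p$ and $c_n\to\infty$. For any prior (2) with $q=O(\log n/\log\log n)$, there are $\alpha_n\in[\alpha_1,\alpha_2]$ and $\boldsymbol f_n\in\mathcal F\big(\alpha_n,R,r_b(\alpha_n,R)\big)$ such that*

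$$P_{\boldsymbol f_n}\{B(\boldsymbol z)>c_n\}\to0.$$

The $\boldsymbol\Sigma_i$ need not commute and the scales may be dependent. The derivation in Section S.4 rests on a dimension count. There are order $\log n$ relevant frequency ranges, and $q$ variance components respond to only $q$ linear combinations of the weak signal energies in them.

## 5 The Banded Grouped Horseshoe

### 5.1 Prior and Selection Rule

Put

$$m\equiv\big\lceil\sqrt{\log\log n}\,\big\rceil,\qquad L\equiv\lceil2\log_2n\rceil,\qquad N_0\equiv0,\qquad N_l\equiv2^{l+1}m\lceil\Lambda/m\rceil,\quad1\le l\le L.$$

*Band $l$* consists of the indices $N_{l-1}<k\le N_l$. Split each band into $m$ consecutive groups of equal size. Independently for each predictor:

- Draw a cut-off $J\in\{0,\ldots,L\}$ with $P(J=l)=\omega\equiv1/(pL\Lambda)$ for $1\le l\le L$.
- Given $J$, let the groups of $\boldsymbol\theta$ in bands $1,\ldots,J$ be independent Grouped Horseshoe vectors with scale $N_J^{-1/4}$. Set all other entries to zero.

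This prior has the form (2) with $q=mL$. It has a point mass at linearity, corresponding to $J=0$. The selection rule is

$$\text{declare the effect non-linear if and only if }P(J\ge1\,|\,\boldsymbol z)>\tfrac12.\tag{6}$$

Let $B_l$ be the Bayes factor of $J=l$ against $J=0$. Then (6) is the rule $L^{-1}\sum_lB_l>p\Lambda-1$, which is of the type considered in Section 4. Each $B_l$ is a product of univariate integrals, for which the supplement of He & Wand (2024b) gives hypergeometric expressions.

For the rest of this section fix $0<\alpha_1<\alpha_2$ and $0<R_1\le R_2$, and assume

$$\log p=o\big(n^{1/(2\alpha_2+1)}\big).\tag{7}$$

Remainder terms are uniform in $\alpha\in[\alpha_1,\alpha_2]$ and $R\in[R_1,R_2]$.

### 5.2 Sharp Selection Boundary

**Result 5.** *The probability that (6) declares any linear effect non-linear is at most $1/(\Lambda-1)$. Under (7), for each fixed $b>1$,*

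$$\sup_{\boldsymbol f\in\mathcal F(\alpha,R,r_b(\alpha,R))}P_{\boldsymbol f}(\text{the effect is declared linear})\le\exp\{-(b-1)^2\Lambda+o(\Lambda)\}.$$

Suppose that there are $s$ non-linear effects, each separated as in Result 5 with its own $\alpha$ and $R$. If $b>1+\limsup\sqrt{(\log s)/\Lambda}$, then all $p$ effects are classified correctly with probability tending to one. When $\log\log n=o(\log p)$, this is the exact recovery condition that Ingster & Stepanova (2014) obtain for a common, known smoothness.

No rule of any kind improves on the constant $b=1$.

**Result 6.** *Assume (7) and fix $R>0$ and $0<b<1$. For any selection rule, let $e_0$ be the probability of declaring some effect non-linear when all are linear. Let $e_1$ be the supremum of the probability of missing the only non-linear effect $\boldsymbol f_j$, over $1\le j\le p$, $\alpha\in[\alpha_1,\alpha_2]$ and $\boldsymbol f_j\in\mathcal F(\alpha,R,r_b(\alpha,R))$. Then $e_0+e_1\ge1-o(1)$.*

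These results are derived in Sections S.5 and S.6. Result 6 uses the standard mixture argument of Ingster & Suslina (2003). We include it to cover all relative sizes of $\log p$ and $\log\log n$.

### 5.3 Sharp Estimation Risk

**Result 7.** *Assume (7), and let $\widehat{\boldsymbol f}_j$ be the posterior mean under the same prior. Suppose that $\boldsymbol f_j=\boldsymbol 0$ for $j\notin S$. For $j\in S$ let $\boldsymbol f_j\in\mathcal F(\alpha^{(j)},R^{(j)})$ with $\alpha^{(j)}\in[\alpha_1,\alpha_2]$ and $R^{(j)}\in[R_1,R_2]$. Then*

$$\sum_{j=1}^pE\Vert\widehat{\boldsymbol f}_j-\boldsymbol f_j\Vert^2\le\{1+o(1)\}\sum_{j\in S}\mathcal P_n(\alpha^{(j)},R^{(j)})+O\left(\frac{\log^3n}{n}\right).$$

The derivation is in Section S.7. For non-empty $S$ the last term is negligible. The bound is then the minimax risk of an oracle that knows $S$ and every smoothness class.

## 6 Conclusions

In model (1), the limitation identified here lies in the use of a single scale. Replacing a horseshoe by a spike and slab does not remove it. For the Bayes factor rules of Section 4 and $\log p=n^{o(1)}$, the number of scales needed for adaptive rate-optimal selection is $(\log n)^{1+o(1)}$. The same number gives the sharp constants for both selection and estimation.

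Our results are asymptotic and worst-case, and the false selection bound in Result 5 decays slowly. Correlated predictors, unknown error variance and non-Gaussian responses are not covered. The finite-sample performance of (6) remains to be assessed.

## References

Butucea, C. & Stepanova, N. (2017). Adaptive variable selection in nonparametric sparse additive models. *Electronic Journal of Statistics*, **11**, 2321–2357.

Crainiceanu, C., Ruppert, D., Claeskens, G. & Wand, M.P. (2005). Exact likelihood ratio tests for penalised splines. *Biometrika*, **92**, 91–103.

Gao, C. & Zhou, H.H. (2016). Rate exact Bayesian adaptation with modified block priors. *Annals of Statistics*, **44**, 318–345.

Guerre, E. & Lavergne, P. (2005). Data-driven rate-optimal specification testing in regression models. *Annals of Statistics*, **33**, 840–870.

He, V.X. & Wand, M.P. (2024a). Bayesian generalized additive model selection including a fast variational option. *Advances in Statistical Analysis*. arXiv:2201.00412.

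He, V.X. & Wand, M.P. (2024b). The Grouped Horseshoe distribution and its statistical properties. arXiv:2407.11423.

Ingster, Yu.I. & Stepanova, N. (2014). Adaptive variable selection in nonparametric sparse regression. *Journal of Mathematical Sciences*, **199**, 184–201.

Ingster, Yu.I. & Suslina, I.A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. New York: Springer.

Paul, S., Ghosh, P. & Chakrabarti, A. (2023). Consistent group selection using global-local shrinkage priors in high dimensions. arXiv:2302.04715.

Paul, S., Ghosh, P. & Chakrabarti, A. (2025). Sharp asymptotic minimaxity for multiple testing using one-group shrinkage priors. arXiv:2505.16428.

Pinsker, M.S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, **16**, 120–133.

Spokoiny, V.G. (1996). Adaptive hypothesis testing using wavelets. *Annals of Statistics*, **24**, 2477–2498.

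Szabó, B.T., van der Vaart, A.W. & van Zanten, J.H. (2013). Empirical Bayes scaling of Gaussian priors in the white noise model. *Electronic Journal of Statistics*, **7**, 991–1018.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

Xu, Z., Schmidt, D.F., Makalic, E., Qian, G. & Hopper, J.L. (2016). Bayesian grouped horseshoe regression with application to additive models. In *AI 2016: Advances in Artificial Intelligence*, pp. 229–240. Cham: Springer.

---

# Supplement

## S.1 Derivation of Result 1

Let $\boldsymbol e_1,\boldsymbol e_2,\ldots$ be orthonormal eigenvectors for $v_1,v_2,\ldots$, using null vectors of $\boldsymbol\Sigma$ if its rank is finite. The variables $\xi_i\equiv\boldsymbol e_i^T\boldsymbol\varepsilon$ are independent $N(0,1)$. With $w_i(t)\equiv tv_i/(1+tv_i)$ we have

$$\log\mathcal L(t;\boldsymbol\varepsilon)=Z(t)-D(t),\qquad Z(t)\equiv\tfrac12\sum_iw_i(t)(\xi_i^2-1).$$

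For $x\ge0$ and $w=x/(1+x)$,

$$\tfrac12w^2\le\log(1+x)-w\le\tfrac12x^2.\tag{S.1}$$

In particular, $D\ge\frac14\sum_iw_i^2$.

### S.1.1 The Null Likelihood

We first bound $Z$ uniformly, in the spirit of the ordered smoother bounds of Kneip (1994). Let a prime denote differentiation with respect to $\log t$. Termwise differentiation is valid because $\sum_iv_i(1+\xi_i^2)<\infty$ almost surely. From $w_i'=w_i(1-w_i)$ we get

$$D'=\tfrac12\sum_iw_i^2\le2D,\qquad E(Z^2)=D',\qquad E(Z'^2)\le D'.$$

For $M>0$ put $g\equiv Z/(M+D)$, which vanishes at $t=0$. Then $|gg'|\le(|ZZ'|+2Z^2)/(M+D)^2$, and so

$$E\sup_tg^2\le2\int E|gg'|\,d\log t\le6\int\frac{D'}{(M+D)^2}\,d\log t\le\frac6M.$$

Hence the event

$$\Omega_M\equiv\big\{|Z(t)|\le\tfrac14(M+D(t))\text{ for all }t\big\}\tag{S.2}$$

has probability at least $1-96/M$, whatever $\boldsymbol\Sigma$ is.

### S.1.2 Hidden Directions

For each $k$ choose a unit vector $\boldsymbol a_k$ that is supported on the first $k$ coordinates and orthogonal to $\boldsymbol e_1,\ldots,\boldsymbol e_{k-1}$. Then $x\boldsymbol a_k\in\mathcal F(\alpha,R)$ for $|x|\le Rk^{-\alpha}$. Put

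$$S_k\equiv\sup_l\Big|\sum_{i\le l}(\boldsymbol e_i^T\boldsymbol a_k)\xi_i\Big|.$$

Kolmogorov's inequality gives $P(S_k>x)\le x^{-2}$.

Let $\boldsymbol W=\sum_iw_i\boldsymbol e_i\boldsymbol e_i^T$ for any sequence $w_i\downarrow0$, possibly random. Then

$$\boldsymbol a_k^T\boldsymbol W\boldsymbol a_k\le w_k,\qquad|\boldsymbol a_k^T\boldsymbol W\boldsymbol\varepsilon|\le w_kS_k,\tag{S.3}$$

where the second bound follows from summation by parts.

**Lemma 1.** *Let $K$ and $k_*\to\infty$ be positive integer sequences such that, for a constant $0<c\le1$,*

$$v_k\ge c(k_*/k)v_K\quad\text{for all }k\le k_*.\tag{S.4}$$

*If $nr_n^2=o(k_*)$, then (4) holds with $\boldsymbol f_n=r_n\boldsymbol a_K$.*

*Proof.* If $k\le ck_*w_K(t)$, then (S.4) gives $tv_k\ge1$, so $w_k(t)\ge\frac12$. Each such $k$ contributes at least $1/16$ to $D(t)$. Therefore $ck_*w_K(t)\le1+16D(t)$.

Put $\rho\equiv nr_n^2$. By (S.3),

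$$\big|\log\mathcal L(t;\sqrt n\boldsymbol f_n+\boldsymbol\varepsilon)-\log\mathcal L(t;\boldsymbol\varepsilon)\big|\le w_K(t)\big(\tfrac12\rho+\sqrt\rho\,S_K\big)\le\Delta\{1+D(t)\},$$

where $\Delta\equiv16(\frac12\rho+\sqrt\rho\,S_K)/(ck_*)\to0$ in probability.

On $\Omega_M\cap\{\Delta\le\frac18\}$, the inequality $|e^x-1|\le|x|e^{|x|}$ bounds the difference of the two likelihood ratios by

$$e^{M/4-3D/4}\,\Delta(1+D)\,e^{(1+D)/8}\le C\Delta\,e^{M/4}e^{-D/2}.$$

Let $n\to\infty$ and then $M\to\infty$. ∎

### S.1.3 Accuracy Forces Eigenvalue Decay

Put

$$V\equiv n\eta_n^2,\qquad K\equiv\lceil64V\rceil,\qquad k_*\equiv\big\lfloor\{R/(18\eta_n)\}^{1/\alpha}\big\rfloor.$$

All three diverge, so we may assume $V\ge3$. Fix $k\le k_*$ and take the true parameter to be $\boldsymbol\theta=A\boldsymbol a_k$ with $A\equiv\sqrt nRk^{-\alpha}$. Write $\vartheta_i\equiv\boldsymbol e_i^T\boldsymbol\theta$.

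Consider three events: the accuracy event, the event $S_k\le2$, and

$$\sum_{i\le K:\ \xi_i\vartheta_i\le0}\xi_i^2\ge K/4.$$

The last sum consists of $K$ independent terms, each with mean at least $\frac12$ and variance at most $3$. By Chebyshev's inequality this event fails with probability at most $48/K\le\frac14$. Each of the three events thus has probability at least $3/4$, so they have a common outcome. Fix such an outcome and its distribution $G$, and put $\bar w_i\equiv\int w_i\,dG$.

The estimation error along $\boldsymbol e_i$ is $\bar w_i\xi_i-(1-\bar w_i)\vartheta_i$. Its modulus is at least $\bar w_K|\xi_i|$ when $i\le K$ and $\xi_i\vartheta_i\le0$. Hence $\bar w_K^2K/4\le V$, which gives $\bar w_K\le\frac14$.

The error along $\boldsymbol a_k$ has modulus at most $\sqrt V$. By (S.3),

$$A(1-\bar w_k)\le\sqrt V+2\le3\sqrt V,\qquad\text{so}\qquad1-\bar w_k\le\tfrac16(k/k_*)^\alpha.$$

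Markov's inequality now gives

$$G\{w_K>\tfrac12\}\le\tfrac12,\qquad G\{1-w_k>\tfrac12(k/k_*)^\alpha\}\le\tfrac13.$$

Some $t$ lies outside both sets. For this $t$ we have $tv_K\le1$ and $tv_k\ge2(k_*/k)^\alpha-1\ge k_*/k$, where the last step uses $\alpha\ge1$. Thus (S.4) holds with $c=1$.

Since $r_n=o(V^{-\alpha})$, the vector $r_n\boldsymbol a_K$ belongs to $\mathcal F(\alpha,R)$ for large $n$. The assumption on $\eta_n$ says that $V^{2\alpha+1}\ge n$, which implies

$$nV^{-2\alpha}\le(n/V)^{1/(2\alpha)}=O(k_*).$$

Hence $nr_n^2=o(k_*)$, and Lemma 1 gives Result 1.

## S.2 Derivation of Result 2

Take $K=k_*=\lceil n^{1/(2\alpha+1)}\rceil$. Condition (5) implies (S.4), because either $v_K=0$ or $v_k/v_K\ge(c/C)(K/k)^\beta$ for $k\le K$. Also $nr_n^2=o(K)$ and $r_n=o(K^{-\alpha})$. Lemma 1 therefore gives (4).

By (S.1) and (5), $D(t)\le C$ when $tv_1\le1$. So on $\Omega_M$,

$$\int\mathcal L(t;\boldsymbol\varepsilon)\,dH\ge c\,e^{-M/4}H(tv_1\le1).$$

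The total variation distance between the two posteriors is at most

$$\frac{\int|\mathcal L(t;\sqrt n\boldsymbol f_n+\boldsymbol\varepsilon)-\mathcal L(t;\boldsymbol\varepsilon)|\,dH}{\int\mathcal L(t;\boldsymbol\varepsilon)\,dH}.$$

In view of (4), it suffices to show that $\int e^{-D/2}dH\le C\,H(tv_1\le1)$. This is immediate if $H(\{0\})\ge c$.

Otherwise $x\equiv\sqrt{tv_1}$ has a non-increasing density, which for $x>1$ is at most $H(tv_1\le1)$. The first three eigenvalues give $D\ge\frac32\{\log(1+cx^2)-1\}$. Thus $e^{-D/2}\le Cx^{-3/2}$, which is integrable over $x>1$.

## S.3 Derivation of Result 3

We use two properties of the Half-Cauchy distribution. The density of $\lambda^2$ is at least $\pi^{-1}(1+x)^{-3/2}$, so

$$P(x\le\lambda^2\le x+y)\ge\frac{y}{\pi(2+x)^{3/2}},\qquad x\ge0,\quad0<y\le1.\tag{S.5}$$

Also $P(\lambda^2>x)=(2/\pi)\arctan(x^{-1/2})$, and $-\log(1-y)\le2y\log2$ for $0\le y\le\frac12$. Hence

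$$-\log P(\lambda^2\le x)\le x^{-1/2},\qquad x\ge1.\tag{S.6}$$

### S.3.1 Comparison with Stein Shrinkage

Consider finitely many disjoint groups $g$ of sizes $d_g\le N$. Given $\boldsymbol t$, let the $\boldsymbol\theta_g$ be independent $N(\boldsymbol 0,t_g\boldsymbol I)$, with all other entries zero. Put $Q_g\equiv\Vert\boldsymbol z_g\Vert^2$. Let $\widehat{\boldsymbol\theta}$ be the posterior mean. Let $\widetilde{\boldsymbol\theta}$ have blocks $(1-d_g/Q_g)_+\boldsymbol z_g$ and be zero elsewhere.

For $d_g\ge4$, Stein's oracle inequality (Tsybakov, 2009, Lemma 3.10) states that

$$E\Vert\widetilde{\boldsymbol\theta}_g-\boldsymbol\theta_g\Vert^2\le\min_{0\le x\le1}\big\{x^2d_g+(1-x)^2\Vert\boldsymbol\theta_g\Vert^2\big\}+4.\tag{S.7}$$

The next lemma transfers this bound to $\widehat{\boldsymbol\theta}$. Its Kullback–Leibler step is familiar from the analysis of mixture estimators (e.g. Leung & Barron, 2006).

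**Lemma 2.** *Suppose that $H\ge\omega H_N$ as measures, where under $H_N$ the $t_g=\lambda_g^2/\sqrt N$ are independent. Then, for all $\boldsymbol z$,*

$$\Vert\widehat{\boldsymbol\theta}-\widetilde{\boldsymbol\theta}\Vert^2\le4\mathcal C,\qquad\mathcal C\equiv\log(1/\omega)+\sum_g\{3+2\log N+2\log(1+Q_g/d_g)\}.$$

*Proof.* Put $\gamma_g\equiv t_g/(1+t_g)$. The log-likelihood ratio is $\ell=\sum_g\ell_g(\gamma_g)$, where

$$\ell_g(\gamma)\equiv\tfrac12\{Q_g\gamma+d_g\log(1-\gamma)\}.$$

The maximizer of $\ell_g$ is $\hat\gamma_g\equiv(1-d_g/Q_g)_+$. We claim that

$$\ell_g(\hat\gamma_g)-\ell_g(\gamma)\ge\tfrac14Q_g(\gamma-\hat\gamma_g)^2.$$

If $Q_g\le d_g$, this follows from $-\log(1-\gamma)\ge\gamma+\gamma^2/2$. Otherwise put $x\equiv(1-\gamma)/(1-\hat\gamma_g)$. The left side is

$$\tfrac12d_g(x-1-\log x)\ge\frac{d_g(x-1)^2}{4\max(1,x)}.$$

The right side is $\frac14d_g(1-\hat\gamma_g)(x-1)^2$. The claim follows because $(1-\hat\gamma_g)\max(1,x)\le1$.

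Let $\hat\ell$ be the maximum of $\ell$. The Kullback–Leibler divergence of the posterior from $H$ is non-negative, so $E(\ell\,|\,\boldsymbol z)\ge\log\int e^\ell dH$. Since $\widehat{\boldsymbol\theta}_g=E(\gamma_g|\boldsymbol z)\boldsymbol z_g$, Jensen's inequality gives

$$\Vert\widehat{\boldsymbol\theta}-\widetilde{\boldsymbol\theta}\Vert^2\le4\{\hat\ell-E(\ell\,|\,\boldsymbol z)\}\le4\Big(\hat\ell-\log\int e^\ell dH\Big).$$

Restrict the integral to $t_g\in[\hat t_g,\hat t_g+1/N]$, where $\hat t_g\equiv(Q_g/d_g-1)_+$. On this set each $\ell_g$ is within $d_g/(2N)\le\frac12$ of its maximum. Applying (S.5) with $x=\sqrt N\,\hat t_g$ and $y=N^{-1/2}$ completes the proof. ∎

### S.3.2 Estimation and Detection

Apply Lemma 2 with one group, $N=d$ and $\omega=1$. Jensen's inequality gives $E\log(1+Q/d)\le\log(2+nR^2)$, so $E\mathcal C=O(\log n)$. By (S.7),

$$E\Vert\widetilde{\boldsymbol\theta}-\boldsymbol\theta\Vert^2\le d+4+nR^2d^{-2\alpha}=O(d).$$

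This proves the risk bound.

Next let $\rho\equiv\sum_{k\le d}\theta_k^2\ge n(r_n^2-R^2d^{-2\alpha})$. Since $nd^{-2\alpha}\ge\sqrt d$, we have $\rho/\sqrt d\to\infty$. The variable $Q-d$ has mean $\rho$ and variance $2d+4\rho$. Hence $(Q-d)/\sqrt d\to\infty$ in probability, uniformly over the class.

When $Q\ge d$ and $1\le\lambda^2\le2$, (S.1) gives $\log\mathcal L\ge(Q-d)/(4\sqrt d)-1$. This range of $\lambda$ has a fixed positive prior probability, so $B(\boldsymbol z)\to\infty$.

## S.4 Derivation of Result 4

Lowering the threshold only strengthens the claim, so assume $c_n\le e^\Lambda$. Let $P_0$ be the law of pure noise, and let $P_{\boldsymbol t}$ be the marginal law of $\boldsymbol z$ given $\boldsymbol t$ under (2).

### S.4.1 Random Alternatives

Put $K(\alpha)\equiv(n^2/\Lambda)^{1/(4\alpha+1)}$. Then $nK(\alpha)^{-2\alpha}=\sqrt{\Lambda K(\alpha)}$. By (3), there is a constant $C_b$ such that

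$$nr_b(\alpha,R)^2\le C_b\sqrt{\Lambda K(\alpha)},\qquad\alpha\in[\alpha_1,\alpha_2].$$

Choose $0<\delta<\frac12$ with $3C_b(2\delta)^{2\alpha_1}\le R^2$. There are $M\ge c\log n$ values $K_1,\ldots,K_M$ of $K(\alpha)$ for which the intervals $(\delta K_l,2\delta K_l]$ are disjoint.

Put $\nu\equiv\lceil\Lambda^2\rceil=n^{o(1)}$. Let $\boldsymbol P_l$ project onto the vectors that are supported on the $l$th interval and orthogonal to the leading $\nu$ eigenvectors of every $\boldsymbol\Sigma_i$. Its rank is $d_l=\delta K_l+O(q\nu)$. Hence $d_l\sim\delta K_l$ and $d_l\ge n^c$, uniformly in $l$.

For $\boldsymbol x\in\mathbb R^M$ define

$$\boldsymbol A(\boldsymbol x)\equiv\sum_lx_l\boldsymbol P_l/\sqrt{d_l},\qquad\mathbb Q_{\boldsymbol x}\equiv N\big(\boldsymbol 0,\boldsymbol I+\boldsymbol A(\boldsymbol x)\big).$$

We only use vectors with $\Vert\boldsymbol x\Vert\le u\equiv2C_b\sqrt{\Lambda/\delta}$. For these, $\Vert\boldsymbol A(\boldsymbol x)\Vert_{\rm op}\le un^{-c/2}\to0$ and $\Vert\boldsymbol A(\boldsymbol x)\Vert_F=\Vert\boldsymbol x\Vert$.

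The likelihood ratio of $N(0,1+s)$ to $N(0,1)$ has second moment $(1-s^2)^{-1/2}$ under the latter when $|s|<1$. Multiplying over coordinates gives, for large $n$,

$$E_{\mathbb Q_{\boldsymbol y}}\big\{(d\mathbb Q_{\boldsymbol x}/d\mathbb Q_{\boldsymbol y})^2\big\}\le\exp(\Vert\boldsymbol x-\boldsymbol y\Vert^2).\tag{S.8}$$

Let $\boldsymbol x_l$ be $u$ times the $l$th coordinate vector. Then $\mathbb Q_{\boldsymbol x_l}$ is the marginal law of $\boldsymbol z$ when $\boldsymbol\theta\sim N(\boldsymbol 0,\boldsymbol A(\boldsymbol x_l))$. Under this distribution,

$$\Vert\boldsymbol\theta\Vert^2=\{2+o_P(1)\}\,C_b\sqrt{\Lambda K_l}.$$

By the choice of $\delta$, with probability tending to one $\boldsymbol\theta/\sqrt n\in\mathcal F(\alpha,R,r_b(\alpha,R))$, where $K(\alpha)=K_l$. It therefore suffices to find $l$ with $\mathbb Q_{\boldsymbol x_l}(B>c_n)\to0$.

### S.4.2 The Dimension Count

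The subspace

$$\mathcal N\equiv\big\{\boldsymbol x:\operatorname{tr}\{\boldsymbol A(\boldsymbol x)\boldsymbol\Sigma_i\}=0,\ 1\le i\le q\big\}$$

has codimension at most $q$. The squared distances of the $M$ coordinate vectors from $\mathcal N$ sum to this codimension. So for some $l$ the projection $\boldsymbol y$ of $\boldsymbol x_l$ onto $\mathcal N$ satisfies

$$\Vert\boldsymbol x_l-\boldsymbol y\Vert^2\le\frac{u^2q}M=O\Big(1+\frac{\log p}{\log\log n}\Big)=o(\log c_n).\tag{S.9}$$

Write $\mathbb Q\equiv\mathbb Q_{\boldsymbol y}$ and $\boldsymbol A\equiv\boldsymbol A(\boldsymbol y)$. We show below that $\mathbb Q(B>c_n)\le3/c_n$ for large $n$. Then (S.8), (S.9) and the Cauchy–Schwarz inequality give the required limit

$$\mathbb Q_{\boldsymbol x_l}(B>c_n)^2\le3c_n^{-1+o(1)}\to0.$$

### S.4.3 Bounding the Bayes Factor under $\mathbb Q$

Let $h_i^2$ be the sum of the squared eigenvalues of $\boldsymbol\Sigma_i$ after the first $\nu$.

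*The case where $t_ih_i\le\sqrt\nu$ for all $i$.* Put $\boldsymbol P\equiv\sum_l\boldsymbol P_l$ and $\boldsymbol C\equiv\boldsymbol P\boldsymbol\Sigma_{\boldsymbol t}\boldsymbol P$. Then $\Vert\boldsymbol C\Vert_F\le\sum_it_ih_i\le q\sqrt\nu$.

The function $\mathcal L(\boldsymbol t;\boldsymbol z)$ is the mean of $\exp(\boldsymbol\theta^T\boldsymbol z-\frac12\Vert\boldsymbol\theta\Vert^2)$ over $\boldsymbol\theta\sim N(\boldsymbol 0,\boldsymbol\Sigma_{\boldsymbol t})$. Hence

$$E_{\mathbb Q}\mathcal L(\boldsymbol t;\boldsymbol z)=E\exp(\tfrac12\boldsymbol\theta^T\boldsymbol A\boldsymbol\theta)=\prod_k(1-\mu_k)^{-1/2},$$

where the $\mu_k$ are the eigenvalues of $\boldsymbol C^{1/2}\boldsymbol A\boldsymbol C^{1/2}$. Since $\boldsymbol y\in\mathcal N$, we have $\sum_k\mu_k=\operatorname{tr}(\boldsymbol A\boldsymbol\Sigma_{\boldsymbol t})=0$. Also

$$\sum_k\mu_k^2\le\Vert\boldsymbol A\Vert_{\rm op}^2\Vert\boldsymbol C\Vert_F^2\le u^2q^2\nu\,n^{-c}\to0.$$

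So $E_{\mathbb Q}\mathcal L(\boldsymbol t;\boldsymbol z)\le2$ for large $n$, uniformly over these $\boldsymbol t$.

*The case where $t_ih_i>\sqrt\nu$ for some $i$.* For every $i$ with $h_i>0$, put

$$P_i^*\equiv N\big(\boldsymbol 0,\boldsymbol I+\sqrt\nu\,\boldsymbol\Sigma_i/h_i\big),\qquad\mathcal E_i\equiv\{dP_i^*/dP_0\le1\}.$$

The ordered eigenvalues $s_k$ of $\sqrt\nu\,\boldsymbol\Sigma_i/h_i$ satisfy $\sum_k\min(1,s_k^2)\ge\nu$. Indeed, either the first $\nu$ are at least one, or all later ones are below one and their squares sum to $\nu$.

The Hellinger affinity of $P_i^*$ and $P_0$ is therefore

$$\prod_k\Big\{1-\frac{s_k^2}{(2+s_k)^2}\Big\}^{1/4}\le e^{-\nu/36}.$$

This affinity bounds both $P_0(\mathcal E_i^c)$ and $P_i^*(\mathcal E_i)$. The set $\mathcal E_i$ is convex and symmetric. When $t_ih_i>\sqrt\nu$, the covariance of $P_{\boldsymbol t}$ dominates that of $P_i^*$. The inequality of Anderson (1955) then gives $P_{\boldsymbol t}(\mathcal E_i)\le e^{-\nu/36}$.

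Let $\mathcal E$ be the intersection of all the $\mathcal E_i$ with $\{d\mathbb Q/dP_0\le e^{\nu/36}\}$. In the present case,

$$E_{\mathbb Q}\{\mathcal L(\boldsymbol t;\boldsymbol z)1_{\mathcal E}\}\le e^{\nu/36}P_{\boldsymbol t}(\mathcal E_i)\le1.$$

*Combining the cases.* Integration over $H$ gives $E_{\mathbb Q}(B1_{\mathcal E})\le2$. By (S.8) and the Cauchy–Schwarz and Markov inequalities,

$$\mathbb Q(\mathcal E^c)\le\big(qe^{u^2-\nu/36}\big)^{1/2}+e^{u^2-\nu/36}.$$

This is at most $1/c_n$ for large $n$, since $\nu\ge\Lambda^2$ while $u^2$, $\log q$ and $\log c_n$ are $O(\Lambda)$. Thus $\mathbb Q(B>c_n)\le3/c_n$.

## S.5 Derivation of Result 5

The posterior odds of non-linearity are $\omega\sum_lB_l/(1-L\omega)$. For a linear effect each $B_l$ has mean one, so the odds have mean $1/(p\Lambda-1)$. Markov's inequality and a union bound give the first assertion.

For the second assertion, note that the effect is declared non-linear whenever $\omega B_J>1$ for some $J\ge1$. We use the following facts: $4\Lambda\le N_1=O(\Lambda)$, $N_L\ge n^2$, $m\log\Lambda=o(\Lambda)$ and $\log(1/\omega)=\Lambda+o(\Lambda)$. If $k$ lies outside band 1 and $k^-$ is the first index of its group, then

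$$k/(1+1/m)\le k^-\le k.\tag{S.10}$$

### S.5.1 A Bound for a Target Variance Profile

**Lemma 3.** *Fix $a,C>0$ and let $1\le J\le L$. Let $\boldsymbol s$ be a non-negative vector that is constant on groups and non-zero on at most $Cm$ groups, all in bands $1,\ldots,J$. Suppose that $\max_ks_k\le C\sqrt{\Lambda/N_J}$. Then, uniformly in $J$, $\boldsymbol s$ and $\boldsymbol\theta$,*

$$\log P(\omega B_J\le1)\le a\Lambda+\frac{a+a^2}4\Vert\boldsymbol s\Vert^2-\frac a2\sum_k\frac{\theta_k^2s_k}{1+(1+a)s_k}+o(\Lambda).$$

*Proof.* Write $N\equiv N_J$, so that group $g$ has prior variance $t_g=\lambda_g^2/\sqrt N$. Consider the box on which

$$s_g\le t_g\le s_g+N^{-1/2}\ \text{ if }s_g>0,\qquad t_g\le(N/d_g)^{1/4}N^{-1/2}\ \text{ if }s_g=0.$$

In band $l$ we have $d_g/N\le2^{l-J}$. By (S.5) and (S.6), minus the log prior probability of the box is at most

$$O(m\log\Lambda)+\sum_g(d_g/N)^{1/8}=o(\Lambda).$$

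Let $T_k$ be the upper endpoint for the group containing $k$, with $T_k=0$ for $k>N$. Then $\Vert\boldsymbol T-\boldsymbol s\Vert^2\le\sum_g(d_g/N)^{1/2}\le4m$. Since $\Vert\boldsymbol s\Vert^2\le C^2\Lambda$, it follows that $\Vert\boldsymbol T\Vert^2=\Vert\boldsymbol s\Vert^2+o(\Lambda)$.

Let $\bar w_k$ be the prior mean of $t_g/(1+t_g)$ conditional on the box, where $g$ contains $k$. It is non-random and satisfies $s_k/(1+s_k)\le\bar w_k\le T_k$. Restriction to the box, Jensen's inequality and (S.1) give

$$\log(\omega B_J)\ge X-\Lambda-\tfrac14\Vert\boldsymbol s\Vert^2-o(\Lambda),\qquad X\equiv\tfrac12\sum_{k\le N}\bar w_k(z_k^2-1).$$

The non-central chi-squared moment generating function yields

$$\log Ee^{-aX}=\frac12\sum_{k\le N}\Big\{a\bar w_k-\log(1+a\bar w_k)-\frac{a\bar w_k\theta_k^2}{1+a\bar w_k}\Big\}\le\frac{a^2}4\Vert\boldsymbol T\Vert^2-\frac a2\sum_k\frac{\theta_k^2s_k}{1+(1+a)s_k}.$$

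Markov's inequality completes the proof. ∎

### S.5.2 Choice of the Profile

We use the classical extremal profile for Sobolev testing (Ingster & Suslina, 2003). With $r\equiv r_b(\alpha,R)$, define

$$\varphi(x)\equiv(1-x^{2\alpha})_+,\qquad I\equiv\int_0^1\varphi^2=\frac{8\alpha^2}{(2\alpha+1)(4\alpha+1)},$$

$$K\equiv\{(4\alpha+1)R^2/r^2\}^{1/(2\alpha)},\qquad s_*\equiv2\sqrt{\Lambda/(KI)}.\tag{S.11}$$

Then $K$ has order $(n^2/\Lambda)^{1/(4\alpha+1)}$, so $K\le N_L$ for large $n$. By (7), $K/\Lambda\to\infty$ and hence $s_*\to0$.

Every $\boldsymbol f\in\mathcal F(\alpha,R,r)$ satisfies

$$\sum_k\theta_k^2\varphi(k/K)\ge n(r^2-R^2K^{-2\alpha})=\frac{4\alpha nr^2}{4\alpha+1}=2b\sqrt{\Lambda KI}\equiv\rho_0,\tag{S.12}$$

where the last equality is a rearrangement of (3).

Fix small $\zeta,\delta>0$. Call band $l$ *low* if $N_l\le\delta K$. Band 1 is low for large $n$. Let $\rho_l$ be the sum of the $\theta_k^2$ in band $l$.

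*The case where the low bands have $\sum\rho_l\le\zeta\rho_0$.* Let $J$ be the least index with $N_J\ge K$. Put $s_k\equiv s_*\varphi(k^-/K)$ in the bands up to $J$ that are not low, and $s_k\equiv0$ elsewhere. There are at most $2+\log_2(1/\delta)$ such bands and $N_J<2K$, so Lemma 3 applies.

By (S.10), (S.12) and the monotonicity of $\varphi$,

$$\Vert\boldsymbol s\Vert^2\le s_*^2(1+1/m)KI=4\Lambda(1+1/m),\qquad\sum_k\theta_k^2s_k\ge(1-\zeta)s_*\rho_0=4(1-\zeta)b\Lambda.$$

Taking $a=b-1$ in Lemma 3 gives

$$\log P(\omega B_J\le1)\le\{-(b-1)^2+2\zeta b(b-1)+o(1)\}\Lambda.$$

*The case where the low bands have $\sum\rho_l>\zeta\rho_0$.* The sum of $\sqrt{N_l}$ over the low bands is at most $4\sqrt{\delta K}$. Hence some low band $J$ has

$$\rho_J\ge A\sqrt{\Lambda N_J},\qquad A\equiv\tfrac12\zeta b\sqrt{I/\delta}.$$

Put $s_k\equiv\sqrt{\Lambda/N_J}\le1$ on this band and $s_k\equiv0$ elsewhere. Lemma 3 with $a=1$ gives

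$$\log P(\omega B_J\le1)\le\{\tfrac32-\tfrac16A+o(1)\}\Lambda.$$

Given $\zeta$, choose $\delta$ so small that $\frac16A-\frac32\ge(b-1)^2$ for all $\alpha\in[\alpha_1,\alpha_2]$. Since $\zeta$ is arbitrary, the two cases prove Result 5.

## S.6 Derivation of Result 6

Choose $b<b'<1$, and define $K$ and $s_*$ by (S.11) with $r=r_{b'}(\alpha,R)$. The last equality in (S.12) and direct integration give

$$b's_*K\int_0^1\varphi=nr^2,\qquad b's_*K^{2\alpha+1}\int_0^1x^{2\alpha}\varphi(x)\,dx=nR^2.$$

Put $\theta_k^2\equiv(1-\zeta)b's_*\varphi(k/K)$ for $\delta K<k\le K$, and $\theta_k\equiv0$ otherwise. The ratio $r_b/r_{b'}$ is bounded away from one, and the Riemann sums converge uniformly in $\alpha$. So for small fixed $\zeta,\delta$ and large $n$, every choice of signs gives $\boldsymbol\theta/\sqrt n\in\mathcal F(\alpha,R,r_b(\alpha,R))$. Moreover,

$$\max_k\theta_k^2\to0,\qquad\sum_k\theta_k^4\le4b'^2\Lambda.$$

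The function $\log K$ is continuous in $\alpha$, and its range has length at least $c\log n$. We can therefore choose $M\ge c\log n$ values of $\alpha$ with disjoint supports. Draw the predictor, one of these values and the signs uniformly at random.

The resulting likelihood ratio against the global null is the average of $pM$ variables of the form

$$U=\prod_ke^{-\theta_k^2/2}\cosh(\theta_kz_k).$$

Under the global null they are independent, each with mean one.

For all real $x$ we have $|\log\cosh x-x^2/2+x^4/12|\le Cx^6$ and $0\le\log\cosh x\le x^2/2$. Under its own alternative, $\log U$ therefore has mean $\{1+o(1)\}\sum_k\theta_k^4/4$ and variance $O(\Lambda)$.

Fix $\kappa\in(b'^2,1)$. Let $\widetilde U$ equal $U$ when $U\le e^{\kappa\Lambda}$ and zero otherwise. The null mean of $\widetilde U$ is the probability that $U\le e^{\kappa\Lambda}$ under its own alternative. By Chebyshev's inequality this tends to one, uniformly over the $pM$ choices.

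The average of the $\widetilde U$ has null variance at most $e^{\kappa\Lambda}/(pM)\to0$. Since $U-\widetilde U$ is non-negative with mean tending to zero, the average of the $U$ tends to one in $L^1$. The mixture and the global null thus have total variation distance $o(1)$. Under the mixture, the probability of declaring any effect non-linear is at most $e_0+o(1)$. This gives $e_1\ge1-e_0-o(1)$.

## S.7 Derivation of Result 7

Apply Section S.3.1 to all $mL$ groups with $N=N_L$. Every group has size at least four. The hypothesis of Lemma 2 holds because $P(J=L)=\omega$.

### S.7.1 Effects in $S$

Let $\boldsymbol f\in\mathcal F(\alpha,R)$ and put

$$K\equiv\{nR^2(\alpha+1)(2\alpha+1)/\alpha\}^{1/(2\alpha+1)}.$$

For large $n$ we have $K\le N_L$. By (7), $\Lambda+\log^3n=o(K)$.

In (S.7) take $x=1$ for the groups in band 1 and $x=\{1-(k^-/K)^\alpha\}_+$ for the others. The squared bias, including the coordinates beyond $N_L$, is at most $\sum_k(k/K)^{2\alpha}\theta_k^2$. Using (S.10) for the variance,

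$$E\Vert\widetilde{\boldsymbol\theta}-\boldsymbol\theta\Vert^2\le\frac{nR^2}{K^{2\alpha}}+\Big(1+\frac1m\Big)\frac{2\alpha^2K}{(\alpha+1)(2\alpha+1)}+N_1+4mL=\frac{\alpha K}{\alpha+1}\{1+o(1)\}.$$

The leading term equals $n\mathcal P_n(\alpha,R)$.

As in Section S.3.2, $E\mathcal C=O(\Lambda+mL\log n)=o(K)$. Lemma 2 and Minkowski's inequality now give

$$E\Vert\widehat{\boldsymbol\theta}-\boldsymbol\theta\Vert^2\le\{1+o(1)\}\,n\mathcal P_n(\alpha,R).$$

### S.7.2 Effects Outside $S$

Let $\boldsymbol\theta=\boldsymbol 0$ and $\widehat\pi\equiv P(J\ge1\,|\,\boldsymbol z)$. From Section S.5, $E\widehat\pi\le1/(p\Lambda-1)$. We have $\widehat{\boldsymbol\theta}=\widehat\pi\,\widehat{\boldsymbol\theta}^+$, where $\widehat{\boldsymbol\theta}^+$ is the posterior mean given $J\ge1$. Lemma 2 also applies to the prior conditioned on $J\ge1$, so

$$\Vert\widehat{\boldsymbol\theta}\Vert^2\le\widehat\pi\big(2\Vert\widetilde{\boldsymbol\theta}\Vert^2+8\mathcal C\big).$$

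Put $X_g\equiv(\sqrt{Q_g}-\sqrt{d_g})_+$ and $Y\equiv\sum_gX_g^2$. Then $\Vert\widetilde{\boldsymbol\theta}_g\Vert^2\le4X_g^2$ and $\log(1+Q_g/d_g)\le2+X_g^2$. Therefore

$$\Vert\widehat{\boldsymbol\theta}\Vert^2\le C\,\widehat\pi\,(\Lambda+\log^3n+Y).$$

Gaussian concentration gives $P(X_g>x)\le e^{-x^2/2}$. By independence, $Ee^{Y/4}\le2^{mL}$. With $y_0\equiv4(mL+\log p)$ it follows that

$$E(\widehat\pi Y)\le y_0E\widehat\pi+E(Y-y_0)_+\le\frac{y_0}{p\Lambda-1}+\frac4p.$$

Hence $pE\Vert\widehat{\boldsymbol\theta}\Vert^2=O(\log^3n)$. Summing over the predictors and dividing by $n$ gives Result 7.
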